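# Order-Optimal Throughput–Delay Trade-off of Single-Hop Content-Centric Mobile Networks with Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-hop content-centric network is considered in which $n$ nodes follow the reshuffling mobility model, interfere according to the protocol model, and request files from a library of size $M$ with Zipf popularities $p_m$. A file consists of $K$ subpackets, where $M$ and $K$ are sublinear powers of $n$, and a transmission carries one subpacket. Each node has a fixed cache of $\Theta(K)$ subpackets and at most one pending request. Using maximum distance separable (MDS) codes, Malik, Lim, and Shin obtained a per-node throughput of order at most $1/\Phi_1$, where $\Phi_1=(\sum_m p_m^{1/2})^2$. We first determine the optimal orders of the delay and of the unicast throughput when all nodes use a common transmission range. We then let the ranges vary. Under an average delay of at most $d$, for any $d$ above a constant multiple of $K$, the optimal throughput is shown to be
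$$\Theta\left(\min\left\{\frac1K,\ \frac{d}{K\Phi_2},\ \frac1{\sqrt{K\Phi_2}}\right\}\right),\qquad \Phi_2=\Big(\sum_m p_m^{2/3}\Big)^3 .$$
The converse allows nonlinear coding across files and coded multicasting, whereas the achievable scheme uses uncoded caching and unicast. For a Zipf exponent below one and $K\le M$, the best throughput rises from $O(1/M)$ to $\Theta(1/\sqrt{KM})$.

## I. Introduction

Caching at mobile terminals lets users obtain content from one another. When a contact is too short to carry a file, the file has to be collected piece by piece over many contacts. This paper determines how much throughput such direct contacts can support at a given delay.

### A. Prior Work

Throughput scaling under the protocol model was introduced in [2], and the benefit of scheduling whichever pairs mobility brings together was shown in [3]. For static caching networks, replication proportional to $p_m^{2/3}$ was derived in [4], and single-hop schemes that serve any requester with a nearby holder were analyzed in [5]. Square-root replication appears in [6]. Alfano, Garetto, and Leonardi [7] obtained throughput–delay trade-offs for mobile networks in which a whole file fits into one slot, and showed that adapting the range to the content improves them.

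The closest work is that of Malik, Lim, and Shin [1], who added subpacketization to this setting. They fix a communication area $a$ and keep one requester active per such area, which ties throughput and delay by $\lambda=\Theta(1/(naD))$. They then optimize the cache allocation for that protocol. Their best result, obtained with MDS codes [1, Theorems 1 and 3], satisfies in all of its regimes
$$\lambda=O\left(\min\left\{\frac1{naK},\frac1{\Phi_1}\right\}\right).\tag{1}$$
No bound is given there for other protocols or codes.

Coded multicasting [8] makes one transmission useful to many receivers. For static single-hop grid networks, a cut-set argument shows that its gain does not combine with spatial reuse [9]. In a different, mobile model, the two gains were reported to combine [10]. A converse for mobile networks therefore has to account for coded multicasting.

### B. Main Contribution

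All results assume reshuffling mobility, Zipf requests, fixed caches, single-hop delivery, and at most one pending request per node.

- For a common area $a\ge1/n$, the optimal unicast throughput is $\Theta(\min\{1/(naK),\,na/\Phi_1\})$, and it is attained together with the optimal delay (Theorem 2). This multiplies the second term of (1) by $na$ at no cost in the order of the delay.
- For adjustable ranges, we determine the order of the whole trade-off (Theorem 3). The converse holds for arbitrary cache encodings, coded multicasting, and centralized scheduling, and it leaves no logarithmic gap.
- Uncoded caching attains this trade-off. With out-of-order reception and adjustable ranges, coding thus gains at most a constant factor.

Opportunistic service, content-dependent ranges, and the exponents $1/2$ and $2/3$ are taken from [3]–[7]. The new ingredients are a schedule of growing ranges, which removes the coupon-collector loss, and the converse. The converse uses the idea behind the pinning lemma [11], [12], namely conditioning on a few random variables.

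### C. Organization

Section II gives the model, and Section III the protocol. Section IV analyzes the protocol and collects elementary bounds. Sections V and VI treat common and adjustable ranges. Section VII compares the results with [1], and Section VIII concludes. Longer proofs are in the Appendix.

### D. Notations

We write $\log$ for the base-2 logarithm and set $s=\lceil\log^2n\rceil$. The number of nodes $n$ is sufficiently large throughout. Implied constants depend only on the model parameters $\alpha,\beta,\gamma,\Delta$ and on the constants in the scalings of $M$, $K$, and $S$ below.

## II. Prerequisite and System Model

### A. Overview of the Tools

A subpacket is an element of a finite field $\mathbb F$ with $|\mathbb F|\ge2K$, and information is measured in subpackets. A $(2K,K)$ Reed–Solomon code over $\mathbb F$ is MDS: any $K$ of its $2K$ symbols determine the file. For independent files $W_1,\dots,W_M$ and any $Z$, the chain rule gives
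$$\sum_m I(W_m;Z)\le H(Z).\tag{2}$$
We also use a standard moment bound of the type in [13].

**Lemma 1.** *Let $V_j\in[0,w]$ be finitely many random variables, and let $\sigma_j\ge0$ satisfy $\mathbb E\prod_{j\in I}V_j\le\prod_{j\in I}\sigma_j$ whenever $|I|\le s$. Then $\Pr\{\sum_jV_j>2(\sum_j\sigma_j+sw)\}\le2^{-s}$.*

*Proof.* Expand $(\sum_jV_j)^s$ and bound each repeated factor by $w$. Each of the $s$ indices is either new or equal to one of at most $s$ earlier indices. The expectation is therefore at most $(\sum_j\sigma_j+sw)^s$, and Markov's inequality applies. ∎

### B. System Model

There are $n$ nodes on the unit torus, and $|u-v|$ is the current distance between nodes $u$ and $v$. The library has $M=\Theta(n^\beta)$ independent files $W_m$, each uniform on $\mathbb F^K$, where $K=\Theta(n^\gamma)$ and $0<\beta,\gamma<1$. The popularities are
$$p_m=\frac{m^{-\alpha}}{H_\alpha(M)},\qquad H_\alpha(M)=\sum_{i=1}^Mi^{-\alpha},\qquad\alpha>0.$$

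**Content placement phase.** Node $v$ stores an arbitrary function $Z_v\in\mathbb F^S$ of the library, where $S=\Theta(K)$. Caches do not change afterwards. For a set $C$ of nodes, $Z_C=(Z_v)_{v\in C}$.

**Content delivery phase.** Each slot has four steps.

1. The scheme selects some nodes that have no pending request. Each of them requests a file drawn from $(p_m)$, independently of everything earlier.
2. All nodes take fresh, independent, uniform positions.
3. Some nodes transmit. A transmitter $v$ sends one subpacket, which is a function of $Z_v$, with a range $R_v\in(0,1]$. Node $u$ receives it if and only if $|u-v|\le R_v$ and $|u-b|\ge(1+\Delta)R_b$ for every other transmitter $b$. Here $\Delta>0$ is fixed.
4. A request of $u$ for file $m$ may be closed if $W_m$ is determined by $Z_u$ and the subpackets that $u$ received while this request was pending.

The *history* consists of the requests, the positions, and the random choices of the scheme. It is independent of the file contents and known to all nodes. Every decision, including the choice of encoding functions, may depend on the history so far.

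We call $a_v=\pi R_v^2$ the *area* of a transmission. A scheme is *unicast* if each transmission is used by at most one node. Up to boundary effects and constants, the setting of [1] is the case of unicast, coding within files, and a common area $a=\Omega(\log n/n)$.

By step 3, a node receives at most one subpacket per slot, and a transmitter receives none. We also have the packing bound of [2]:
$$\sum_{v\text{ with a receiver}}a_v\le c_\Delta:=\frac4{\min\{\Delta,1\}^2}.\tag{3}$$
To see this, choose one receiver $u_v$ for each such $v$. The triangle inequality gives $|u_v-u_{v'}|\ge\Delta\max\{R_v,R_{v'}\}$. Hence the open discs of radius $\min\{\Delta,1\}R_v/2$ around the nodes $u_v$ are disjoint.

### C. Performance Metrics

Let $A_\tau$ be the number of requests issued in slots $1,\dots,\tau$. Let $Q_t$ be the number pending in slot $t$, including those issued or closed in that slot.

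**Definition 1 (Throughput and Delay).** The per-node throughput and the average content transfer delay are
$$\lambda=\liminf_{\tau\to\infty}\frac{\mathbb EA_\tau}{n\tau},\qquad D=\limsup_{\tau\to\infty}\frac{\mathbb E\sum_{t\le\tau}Q_t}{\mathbb EA_\tau}.$$

At most $n$ requests are pending at any time, so $\lambda$ is also the rate of completed requests. As in [1], the delay starts when a request is issued. We consider only schemes with $\lambda>0$.

Call file $m$ a *tail file* if $m>M/2$, and let $\rho=\Theta(M^{1-\alpha}/H_\alpha(M))$ be the total popularity of the tail files. Each tail file satisfies
$$p_m\le2^{\alpha+1}\rho/M.\tag{4}$$
Evaluating the power sums in $\Phi_1=(\sum_mp_m^{1/2})^2$ and $\Phi_2=(\sum_mp_m^{2/3})^3$ gives
$$\Phi_1=\begin{cases}\Theta(\rho M),&\alpha<2,\\O(\log^2n),&\alpha\ge2,\end{cases}\qquad
\Phi_2=\begin{cases}\Theta(\rho^2M),&\alpha<3/2,\\O(\log^3n),&\alpha\ge3/2.\end{cases}\tag{5}$$

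## III. Content Delivery Protocol and Reception Strategies

Divide the library into consecutive groups of $S$ files, the last possibly smaller. Let $P_g$ be the total popularity of group $g$. The parameters of the protocol are a probability vector $(q_g)$ and base areas $(a_g)$. There are two modes.

- **MDS-coded mode.** Each file is encoded into $2K$ pieces, and $a_g=a\in[1/n,\pi/4]$ for all $g$. Put $k^*=0$.
- **Uncoded mode.** The pieces of a file are its $K$ subpackets, and $a_g\in[1/n,1/K]$. Put $k^*=\lceil\log s\rceil$.

Fix the constants $\eta=1/(10+2(1+\Delta)^2)$ and $\varepsilon=\eta/400$.

### A. Content Placement

For each group $g$ and piece index $i$, choose
$$X_g=\left\lceil\frac{n(P_g+q_g)}{8K}\right\rceil\tag{6}$$
nodes, each of which stores piece $i$ of every file in the group. These sets of nodes can be taken disjoint, because $2K\sum_gX_g\le n/2+2K\lceil M/S\rceil\le n$. Every cache constraint is therefore met.

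### B. Reception Strategies

Put $h_g=\varepsilon\min\{1/K,X_ga_g\}$. A request for a file in group $g$ is given a *window* made of stages $k=0,\dots,k^*$. A stage $k<k^*$ lasts $\lceil12/(2^kh_g)\rceil$ slots, and stage $k^*$ lasts $\lceil12/h_g\rceil$ slots. The window length $T_g$ thus satisfies
$$12K/\varepsilon\le T_g\le37/h_g.\tag{7}$$

An *item* is a request together with one piece of its file. It is *missing* if the requester has neither cached nor received that piece. In stage $k$, an item has *rate* $2^kh_g\le2s/K$ and uses the area $2^ka_g\le\pi/4$. The MDS-coded mode therefore has a common range, while the uncoded mode enlarges the range as the missing pieces become few.

### C. Content Delivery

**Timetable.** Let
$$\bar T=\sum_gP_gT_g,\qquad\bar a=\sum_gP_ga_g,\qquad Q=\min\left\{n,\left\lfloor\frac{\varepsilon\bar T}{K\bar a}\right\rfloor\right\}.$$
By (7), $Q\ge1$. Divide the nodes into $Q$ teams whose sizes differ by at most one. The members of a team take turns issuing requests. Their windows follow one another without gaps, and each request is closed at the end of its window.

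Each team independently starts its first window in slot $t\ge1$ with probability $\sum_{g:T_g\ge t}P_g/\bar T$. This is the stationary start of a renewal process. A team then starts a window in any given slot with probability $1/\bar T$, and it is in a window of group $g$ with probability at most $P_gT_g/\bar T$.

**Links.** For each missing item of a node $u$ and each of its $X_g$ holders $v$, form a link $e=(v\to u)$ with area $a_e=\pi R_e^2=2^ka_g$. The link is *proposed* if $|u-v|\le R_e$ and an independent coin with success probability $h_g/(X_ga_g)\le\varepsilon$ succeeds. This has probability $y_e=2^kh_g/X_g$.

Another proposed link $e'=(v'\to u')$ *blocks* $e$ if the two share a node or if $|u-v'|<(1+\Delta)R_{e'}$. All unblocked proposed links are activated, and they succeed under the protocol model.

**Repairs.** The *receiving load* and the *sending load* of a node are the sums of $y_e$ over its incoming and outgoing links, respectively. The *area load* is $\sum_ey_ea_e$. The loads of a slot are computed after its requests are issued.

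A *repair* is inserted before a slot of the timetable if some load exceeds $\eta$. One is also inserted after a slot if a window ends and its file cannot be decoded. During a repair the timetable is suspended, and all missing items are delivered one at a time. Each uses area $a_g$ and waits until a fixed holder is in range. Since $a_g\ge1/n$, a repair lasts at most $2Kn\cdot n\le n^3$ slots in expectation.

## IV. Throughput–Delay Trade-off

We first show that repairs are rare, which determines the performance of the protocol.

**Lemma 2.** *Each slot of the timetable causes a repair with probability at most $n^{-\omega(1)}$, uniformly over the slots and the parameters of the protocol.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $T_0=K+\sum_gP_g/(X_ga_g)$. In either mode, the protocol of Section III is unicast and achieves*
$$D=O(T_0),\qquad\lambda=\Omega\left(\min\left\{\frac1{T_0},\frac1{nK\bar a}\right\}\right).$$

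*Proof.* By (7), $\bar T=O(T_0)=O(n)$. The first $\tau$ slots of the timetable contain $Q\tau/\bar T$ requests in expectation. By Lemma 2, their repairs have expected total length at most $\tau n^{-\omega(1)}$. At most $Q$ requests are issued per slot of the timetable, so
$$\mathbb EA_\tau\ge Q\tau\left(1/\bar T-n^{-\omega(1)}\right)\ge\frac{Q\tau}{2\bar T}.$$
Since $Q_t\le Q$, we obtain $D\le2\bar T$ and $\lambda\ge Q/(2n\bar T)$. Substituting the value of $Q$ gives the result. ∎

All nodes issue requests at the same rate up to a factor of two. The delay bound therefore also holds for the node-by-node average used in [1].

The following bounds apply to schemes with arbitrary cache encodings.

**Lemma 3.**

1. *Every scheme has $\lambda D\le1$ and $D=\Omega(K)$.*
2. *Every scheme with a common area $a$ has $D=\Omega(\rho M/(na))$.*
3. *Every unicast scheme with a common area $a$ has $\lambda=O(1/(naK))$.*

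*Proof.* See Appendix B. ∎

To apply Theorem 1, we relate groups to files. For $g\ge2$, each of the $S$ files in group $g-1$ has popularity at least $P_g/S$. Hence, for $0<\theta<1$,
$$\sum_gP_g^\theta\le1+S^{\theta-1}\sum_mp_m^\theta .$$
Since $S=\Theta(K)$, it follows that
$$\Big(\sum_gP_g^{1/2}\Big)^2=O\Big(1+\frac{\Phi_1}K\Big),\qquad\Big(\sum_gP_g^{2/3}\Big)^3=O\Big(1+\frac{\Phi_2}K\Big).\tag{8}$$

## V. Order-Optimal MDS-Coded Caching with a Common Range

In this section every transmission has the same area $a\in[1/n,\pi/4]$.

### A. Order-Optimal Cache Allocation Strategy

**Proposition 1.** *In the MDS-coded mode with $q_g$ proportional to $P_g^{1/2}$, we have $T_0=O(K+\Phi_1/(na))$.*

*Proof.* By (6) and (8),
$$\sum_g\frac{P_g}{X_ga}\le\frac{8K}{na}\Big(\sum_gP_g^{1/2}\Big)^2=O\left(\frac{K+\Phi_1}{na}\right),$$
and $na\ge1$. ∎

### B. Order-Optimal Performance

**Theorem 2.** *Let $a\in[1/n,\pi/4]$. Among the schemes of Section II with common area $a$, the minimum delay is*
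$$D=\Theta\left(\max\left\{K,\frac{\Phi_1}{na}\right\}\right).$$
*Among the unicast schemes with common area $a$, the maximum throughput is*
$$\lambda=\Theta\left(\min\left\{\frac1{naK},\frac{na}{\Phi_1}\right\}\right).$$
*A single MDS-coded unicast scheme attains both orders.*

*Proof.* Achievability follows from Theorem 1, Proposition 1, and $na\ge1$. Parts 1 and 2 of Lemma 3, together with (5), give the lower bound on $D$. For $\alpha\ge2$, part 1 suffices because $\Phi_1=o(K)$. The upper bound on $\lambda$ follows from part 3 and $\lambda\le1/D$. ∎

## VI. Order-Optimal Uncoded Caching with Adjustable Ranges

We now optimize over all schemes of Section II. Let $\lambda^*(d)$ be the supremum of $\lambda$ over those with $D\le d$.

### A. Order-Optimal Cache Allocation Strategy

**Proposition 2.** *Let $d'\ge K$ and $a_0\in[1/n,1/K]$. There is an uncoded unicast scheme, all of whose areas are at least $a_0$, with*
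$$D=O(d'),\qquad\lambda=\Omega\left(\min\left\{\frac1{d'},\frac1{na_0K},\frac{d'}{K\Phi_2}\right\}\right).$$

*Proof.* Put $b=\sum_gP_g^{2/3}$, and use the uncoded mode with
$$q_g=\frac{P_g^{2/3}}b,\qquad a_g=\min\left\{\frac1K,\ \max\left\{a_0,\frac{Kb^2}{nd'P_g^{1/3}}\right\}\right\}.$$
If $a_g=1/K$, then $P_g/(X_ga_g)\le KP_g$. Otherwise (6) gives $P_g/(X_ga_g)\le8d'P_g^{2/3}/b$. Hence $T_0\le2K+8d'$.

Moreover, $\bar a\le a_0+Kb^3/(nd')$. By (8) and $K^2/d'\le na_0K$, we have $nK\bar a=O(na_0K+K\Phi_2/d')$. Theorem 1 completes the proof. ∎

### B. Converse for Arbitrary Codes

With coding across files, one subpacket can be useful to every node that hears it, so counting transmissions is not enough. We instead reveal the caches of a small set of nodes to all requesters. The set is chosen so that it says little about the requested files, yet leaves little for the transmissions to add.

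The first lemma bounds the total weight that any schedule can deliver in one slot. Put $c_1=4c_\Delta$.

**Lemma 4.** *Fix weights $w(u,v)\in[0,1]$ before the positions are drawn, and put $\mu_v=\sum_uw(u,v)$. Let $\Psi$ be the supremum, over all choices of transmitters and ranges, of the sum of $w(u,v)$ over the pairs in which $u$ receives from $v$. Then, for $z\ge0$,*
$$\Pr\left\{\Psi>c_1\Big(\max_v\mu_v+\sqrt{\textstyle\sum_v\mu_v}\Big)+z\right\}\le e^{-z}.$$

*Proof.* See Appendix C. ∎

Let $L=\lfloor c_2M\rfloor$, where the constant $c_2>0$ is small enough that
$$\frac{2^{\alpha+1}(L+1)S}{MK}\le\frac14.\tag{9}$$

**Lemma 5.** *Let $T\le L$ be an integer with $T=\Omega(K)$. Fix any scheme and any interval of at most $T$ slots. Let $A$ be the number of requests issued in the interval, and let $J$ be the number of requests for tail files that are both issued and closed in it. Then*
$$\mathbb EJ\le\frac\rho2\,\mathbb EA+O\left(\frac{nT^2}{KM}\right).$$

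*Proof.* See Appendix D. ∎

**Proposition 3.** *Every scheme with $D\le c_2\rho M/10$ has $\lambda=O(D/(K\rho^2M))$.*

*Proof.* Put $T=\lceil8D/\rho\rceil$. Then $T\le L$, and $T=\Omega(K)$ by Lemma 3. For large $\tau$, we have $\mathbb E\sum_{t\le\tau}Q_t\le2D\,\mathbb EA_\tau$. Some residue class modulo $T$ therefore contributes at most $(\rho/4)\mathbb EA_\tau$ to this sum. Cut $\{1,\dots,\tau\}$ after every slot of that class, which gives at most $\tau/T+2$ intervals.

A request that is not closed in the interval where it was issued is pending in the last slot of that interval. The expected number of such requests is at most $(\rho/4)\mathbb EA_\tau+n$. The expected number of requests for tail files is $\rho\,\mathbb EA_\tau$. Summing Lemma 5 over the intervals gives
$$\frac{3\rho}4\mathbb EA_\tau-n\le\frac\rho2\mathbb EA_\tau+\left(\frac\tau T+2\right)O\left(\frac{nT^2}{KM}\right).$$
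Dividing by $n\tau$ and letting $\tau\to\infty$ yields $\lambda=O(T/(\rho KM))=O(D/(K\rho^2M))$. ∎

### C. Order-Optimal Performance

**Theorem 3.** *Consider the single-hop network of Section II, with arbitrary fixed cache encodings, coded multicasting, and adjustable ranges. There is a constant $c_0\ge1$ such that, uniformly over $d\ge c_0K$,*
$$\lambda^*(d)=\Theta\left(\min\left\{\frac1K,\ \frac d{K\Phi_2},\ \frac1{\sqrt{K\Phi_2}}\right\}\right).\tag{10}$$
*This order is attained by uncoded caching and unicast. No scheme has delay $o(K)$.*

*Proof.* Put $d_*=\sqrt{K\Phi_2}$, and let $c_0\ge1$ be a constant for which $D\le c_0d'$ in Proposition 2. For achievability, apply that proposition with $a_0=1/n$ and $d'=\max\{K,\min\{d/c_0,d_*\}\}$. Then $D\le d$. If $\Phi_2\le K$, then $d'=K$ and $\lambda=\Omega(1/K)$. Otherwise $d'=\min\{d/c_0,d_*\}\le\Phi_2$ and $\lambda=\Omega(d'/(K\Phi_2))$. Both cases agree with (10).

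For the converse, let $B$ be a large constant. If $\Phi_2\le BK$, the right side of (10) is $\Theta(1/K)$, and Lemma 3 suffices. Otherwise (5) shows that $\alpha<3/2$ and $\Phi_2=\Theta(\rho^2M)$. For $B$ large enough,
$$d_*\le\Phi_2/\sqrt B\le c_2\rho M/10.$$
Consider a scheme with $D\le d$. If $D\le d_*$, Proposition 3 gives $\lambda=O(D/(K\Phi_2))$. If $D>d_*$, then $\lambda\le1/d_*=d_*/(K\Phi_2)$. In both cases $\lambda=O(\min\{d,d_*\}/(K\Phi_2))$. The bounds $\lambda=O(1/K)$ and $D=\Omega(K)$ follow from Lemma 3. ∎

**Remark 1.** The gain does not depend on using areas smaller than those allowed in [1]. With $a_0=\Theta(\log n/n)$, Proposition 2 achieves (10) with only its first term changed, to $1/(K\log n)$.

## VII. Performance Comparison

The table gives the order of the largest throughput over all ranges and delays. For Theorem 2, the best choice is $na=\max\{1,\sqrt{\Phi_1/K}\}$. The entries for [1] are to be capped at $1/(K\log n)$, and the others at $1/K$.

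| Zipf exponent | MDS-coded caching in [1] | Theorem 2 | Theorem 3 |
|---|---|---|---|
| $\alpha<1$ | $M^{-1}$ | $(KM)^{-1/2}$ | $(KM)^{-1/2}$ |
| $1<\alpha<3/2$ | $M^{\alpha-2}$ | $(KM^{2-\alpha})^{-1/2}$ | $(KM^{3-2\alpha})^{-1/2}$ |
| $3/2\le\alpha<2$ | $M^{\alpha-2}$ | $(KM^{2-\alpha})^{-1/2}$ | $K^{-1}$ |

For example, let $\alpha=1/2$, $M=n^{0.8}$, $K=n^{0.2}$, and $a=n^{-0.7}$. The scheme of [1] has delay $\Theta(n^{0.5})$ and throughput $\Theta(n^{-0.8})$. With the same range and the same order of delay, Theorem 2 gives throughput $\Theta(n^{-0.5})$. By Theorem 3, no scheme of Section II does better in order.

Theorem 2 also removes the term $(\log K)/a$ from the third regime of the delay formula in [1, Theorem 3]. For $\alpha>2/\beta$ and $a=\log n/n$, that term is $\Theta(n)$, whereas the optimal delay is $\Theta(K)$.

## VIII. Concluding Remarks

The throughput–delay trade-off of single-hop delivery from fixed caches was determined up to constant factors, under reshuffling mobility and Zipf requests. Keeping many requests pending in each neighborhood gives a polynomial gain over [1] whenever $\Phi_1/K$ grows polynomially. Once ranges are adjustable, neither coded placement nor coded multicasting improves the order further.

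The converse does not cover relaying, cache updates, or random walk mobility. The optimal throughput with multicasting at a prescribed common range is also left open.

## Appendix

### A. Proof of Lemma 2

Until Step 4, condition on the timetable, that is, on the starting times and files of all windows. The positions and coins in each slot remain fresh.

*Step 1: One slot.* Because of the repairs, every slot of the timetable runs with all loads at most $\eta$. Fix the missing items, and condition on a link $e$ being proposed. The other links are of three kinds.

- The reverse link is proposed with probability at most $\varepsilon$, because of its coin.
- A link $e'$ that shares exactly one node with $e$ is proposed with probability $y_{e'}$, since the two displacements are independent on the torus. These probabilities sum to at most $4\eta$.
- A link $e'$ disjoint from $e$ is proposed and blocks $e$ with probability at most $y_{e'}(1+\Delta)^2a_{e'}$.

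Thus $e$ is blocked with probability at most $\varepsilon+4\eta+(1+\Delta)^2\eta\le1/2$.

At most one link of an item is activated, so a missing item of rate $h$ is delivered with probability at least $h/2$. Two items of rates $h$ and $h'$ can both be delivered only over disjoint links, which has probability at most $hh'$. Now take at most $s$ missing items, with total rate $h_{\rm tot}\le2s^2/K\le1/2$. By Bonferroni's inequality, none of them is delivered with probability at most
$$1-h_{\rm tot}/2+h_{\rm tot}^2/2\le e^{-h_{\rm tot}/4}.$$

*Step 2: Survival of items.* Repairs only remove missing items, so this bound can be multiplied over successive slots. Each completed stage contributes a factor of at most $e^{-3}<1/16$ per item.

Fix a slot of the timetable. For an item $j$ of a current window, let $k_j$ be its stage, and let $\xi_j$ indicate that it is missing when the loads are computed. Then
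$$\mathbb E\prod_{j\in I}\xi_j\le\prod_{j\in I}16^{-k_j}\qquad(|I|\le s).\tag{A.1}$$

At the end of a window, the same bound holds with the factor $\exp(-3\cdot2^{k^*})$ per item. In the uncoded mode, decoding therefore fails with probability at most $Ke^{-3s}$. In the MDS-coded mode, Lemma 1 shows that at most $K/4+2s\le K$ pieces are missing, except with probability $2^{-s}$.

*Step 3: Loads given the timetable.* Each load has the form $\sum_jw_j\xi_j$, where the weights $w_j\le2s/K$ are determined by the timetable. Call $\sum_jw_j16^{-k_j}$ its *nominal value*. By (A.1) and Lemma 1, a load with nominal value at most $150\varepsilon$ is at most $2(150\varepsilon+2s^2/K)\le\eta$, except with probability $2^{-s}$.

*Step 4: Nominal values.* A nominal receiving load is at most $2Kh_g\le2\varepsilon$.

Consider the nominal sending load of a node that stores group $g$. A team contributes at most $h_g/X_g\le1/K$ if it is in a window of group $g$, and nothing otherwise. By (6), (7), and $Q\le n$, the mean of the total is at most
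$$\frac{QP_gT_gh_g}{\bar TX_g}\le\frac{296K}{\bar T}\le25\varepsilon.$$

To the nominal area load, a team in a window of group $g$ contributes at most $2Kh_ga_g\le2\varepsilon a_g$. The mean of the total is at most $74QK\bar a/\bar T\le74\varepsilon$. If all $a_g\le1/K$, each contribution is at most $1/K$. Otherwise we are in the MDS-coded mode with $a>1/K$. Then $h_g=\varepsilon/K$ and $Q\le37/a$, so the nominal area load is always at most $74\varepsilon$.

The timetables of different teams are independent. By Lemma 1, each nominal value is at most $2(74\varepsilon+s/K)\le150\varepsilon$, except with probability $2^{-s}$. A union bound over the $2n+1$ loads and the at most $n$ windows that end in the slot bounds the repair probability by $O(n^22^{-s})=n^{-\omega(1)}$. ∎

### B. Proof of Lemma 3

The bound $\lambda D\le1$ follows from $Q_t\le n$.

Call a request of $u$ for file $m$ *hard* if $I(W_m;Z_u)\le K/2$. By (2), at most $j_0=\lceil2S/K\rceil=O(1)$ files are not hard for $u$. Given the past, a new request is therefore hard with probability at least $1-H_\alpha(j_0)/H_\alpha(j_0+1)$, which is bounded below by a constant $c>0$.

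A hard request needs at least $K/2$ receptions. The expected number of receptions used by requests up to slot $\tau$ is thus at least $(K/2)(c\,\mathbb EA_\tau-n)$. Slot $t$ has at most $Q_t$ such receptions, which gives $D=\Omega(K)$. Under unicast with common area $a$, it has at most $c_\Delta/a$ by (3), which gives part 3.

For part 2, put $T=\lfloor c'M/(na)\rfloor$ with a small constant $c'>0$. For a new request of $u$, let $U$ consist of $u$ and the nodes that come within range of $u$ in the $T$ slots starting with that of the request. Given the past, $U$ is independent of the requested index, and $\mathbb E|U|\le1+c'M$.

By (2), $Z_U$ determines at most $|U|S/K$ files. By (4), the request is for a tail file determined by $Z_U$ with probability at most $\rho/2$, provided that $c'$ is small enough. With probability at least $\rho/2$, it is therefore for a file not determined by $Z_U$, and it stays pending for at least $T+1$ slots. Hence
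$$\mathbb E\sum_{t\le\tau}Q_t\ge(T+1)\left(\frac\rho2\mathbb EA_\tau-n\right),$$
which gives $D=\Omega(\rho M/(na))$. ∎

### C. Proof of Lemma 4

Put $\Sigma=\sum_v\mu_v$ and $\kappa=4\max_v\mu_v+\sqrt\Sigma$. We may assume that $\Sigma>0$. A *star* is a pair $(v,U)$, where $U$ is a nonempty set of nodes that does not contain $v$. Define
$$\zeta(v,U)=\exp\Big(-\kappa\pi\max_{u\in U}|u-v|^2\Big)\prod_{u\in U}2w(u,v).$$
Let $\Xi$ be the sum, over all families of pairwise node-disjoint stars, of the product of their values $\zeta$. The empty family contributes one.

Consider any choice of transmitters and ranges, and let $U_v$ be the set of receivers of $v$. The stars $(v,U_v)$ with $U_v\neq\emptyset$ are node-disjoint. Since $e^x\le1+2x$ on $[0,1]$, and all receivers of $v$ are within its range,
$$\exp\Big(\sum_{u\in U_v}w(u,v)-\kappa a_v\Big)\le1+\sum_{\emptyset\ne U\subseteq U_v}\zeta(v,U).$$
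Multiplying over these transmitters and using (3) gives $e^{\Psi-c_\Delta\kappa}\le\Xi$.

If $|U|=k$, then $\Pr\{\pi\max_{u\in U}|u-v|^2\le y\}\le y^k$. The exponential factor in $\zeta(v,U)$ thus has mean at most $\int_0^\infty\kappa e^{-\kappa y}y^k\,dy=k!/\kappa^k$. In addition, $\sum_{|U|=k}\prod_{u\in U}2w(u,v)\le(2\mu_v)^k/k!$. Node-disjoint stars have independent values, so
$$\mathbb E\,\Xi\le\prod_v\Big(1+\sum_U\mathbb E\,\zeta(v,U)\Big)\le\prod_v\sum_{k\ge0}\Big(\frac{2\mu_v}\kappa\Big)^k\le e^{4\Sigma/\kappa}\le e^{4\sqrt\Sigma}.$$
The third inequality uses $2\mu_v/\kappa\le1/2$. Finally, $c_\Delta\kappa+4\sqrt\Sigma\le c_1(\max_v\mu_v+\sqrt\Sigma)$, and Markov's inequality gives the result. ∎

### D. Proof of Lemma 5

Number the slots of the interval $1,\dots,T'$, where $T'\le T$. Mutual informations below are taken over the file contents with the history fixed, so they are functions of the history.

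Let $\mathcal R$ be the set of requests for tail files issued in the interval. For $r\in\mathcal R$, let $u_r$ be its node and $m_r$ its file. Let $Y_r^t$ consist of $Z_{u_r}$ and the subpackets received up to slot $t$ while $r$ was pending. In particular, $Y_r^t=Z_{u_r}$ before $r$ is issued. For a set $C$ of nodes and $0\le t\le T'$, define
$$F_t(C)=\sum_{r\in\mathcal R}I(W_{m_r};Y_r^t,Z_C).$$
This is nondecreasing in $C$. The decoding rule and the limit of one reception per node per slot give
$$F_{T'}(\emptyset)\ge KJ,\qquad F_t(C)-F_{t-1}(C)\le n.\tag{A.2}$$

*Step 1: A small family of sets.* Draw a list of $L$ independent uniform nodes, independently of the history. Put $L'=\lceil T(1+2c_1\ln n)\rceil$. Let $\mathcal C$ be the family of sets of at most $L$ nodes that are the union of a prefix of the list and at most $L'$ further nodes. With
$$z=\ln\big(n(L+1)(n+1)^{L'}\big)=O(T\log^2n),$$
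we have $|\mathcal C|\le e^z/n$.

*Step 2: The initial value.* Fix $C$ with $|C|\le L$, and reveal the requests of the interval in order. A request of $u$ for file $m$ adds
$$\mathbf 1\{m>M/2\}\,I(W_m;Z_u,Z_C)/K\in[0,1]$$
to $F_0(C)/K$. By (2), (4), and (9), the mean of this term given the past is at most $\rho/4$. Using $e^x\le1+2x$ on $[0,1]$ for each request in turn, we obtain $\mathbb E\exp(F_0(C)/K-\rho A/2)\le1$. Condition on the list, sum over $C\in\mathcal C$, and apply Jensen's inequality. This gives
$$\mathbb E\max_{C\in\mathcal C}F_0(C)\le\frac{K\rho}2\mathbb EA+Kz.\tag{A.3}$$

*Step 3: The increase in one slot.* Fix $t\ge1$ and $C$. Call $F_{t-1}(C\cup\{v\})-F_{t-1}(C)$ the *gain* of node $v$. Let $G(C)$ and $\bar G(C)$ be the maximum and the average of the gains over all $n$ nodes. Call $C$ *typical at $t$* if
$$F_t(C)-F_{t-1}(C)\le c_1\Big(G(C)+\sqrt{n\bar G(C)}\Big)+z.\tag{A.4}$$

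If node $u$ has a request $r\in\mathcal R$ pending in slot $t$, put
$$w(u,v)=\min\{1,\ I(W_{m_r};Z_v\mid Y_r^{t-1},Z_C)\}.$$
Otherwise put $w(u,v)=0$. These weights are determined before the positions of slot $t$ are drawn. By the chain rule, $\sum_uw(u,v)$ is at most the gain of $v$.

A transmission of $v$ is a function of $Z_v$ with entropy at most one. Its reception by $u$ therefore increases the term of $r$ by at most $w(u,v)$. By Lemma 4, $C$ fails to be typical at $t$ with probability at most $e^{-z}$. The list is independent of the history, so all members of $\mathcal C$ are typical at $t$ except with probability $1/n$.

*Step 4: Choosing the revealed caches.* Put $\ell=\lfloor L/T\rfloor\ge L/(2T)$. Given the whole history, we construct sets
$$\emptyset=C_{T'}\subseteq C_{T'-1}\subseteq\dots\subseteq C_0$$
backwards in time, reading the list one entry at a time.

Given $C_t$, start from $C^0=C_t$ and take $\ell$ steps, each adding one node (possibly one already present). This produces $C^1,\dots,C^\ell$, and we set $C_{t-1}=C^\ell$. Define
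$$x_j=F_t(C_t)-F_{t-1}(C^j)-z$$
if this number is at least one and $C^0,\dots,C^j$ are all typical at $t$. Otherwise put $x_j=0$. The node added to $C^j$ is chosen as follows.

- If $x_j>0$ and $G(C^j)\ge x_j/(2c_1)$, add the first node of maximum gain. Call this a *greedy step*.
- Otherwise add the first unread entry of the list.

By (A.2), $x_0\le n$. Also, $x_{j+1}$ is at most the positive part of $x_j$ minus the gain of the added node. A greedy step thus gives $x_{j+1}\le(1-1/(2c_1))x_j$. Since it requires $x_j\ge1$, there are at most $1+2c_1\ln n$ greedy steps for each $t$. There are at most $\ell T\le L$ steps in all, so every constructed set belongs to $\mathcal C$.

We claim that, conditionally on the history and the entries read so far,
$$\mathbb E\,x_{j+1}\le x_j-\frac{x_j^2}{4c_1^2n}.\tag{A.5}$$
This is clear if $x_j=0$, and it holds for a greedy step because $x_j\le n$. In the remaining case, $C^j$ is typical and contains $C_t$. Monotonicity and (A.4) give
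$$x_j\le c_1\Big(G(C^j)+\sqrt{n\bar G(C^j)}\Big).$$
As $G(C^j)<x_j/(2c_1)$, every gain is less than $x_j$, and $\bar G(C^j)\ge x_j^2/(4c_1^2n)$. Typicality of a given set depends only on the history, so no choice made so far depends on an unread entry. The next entry is therefore uniform, and its mean gain is $\bar G(C^j)$. This proves (A.5).

Let $e_j$ be the unconditional mean of $x_j$. By Jensen's inequality, $e_{j+1}\le e_j-e_j^2/(4c_1^2n)$. While these means are positive, $1/e_{j+1}\ge1/e_j+1/(4c_1^2n)$. Hence $e_\ell\le4c_1^2n/\ell$.

*Step 5: Summation.* If all members of $\mathcal C$ are typical at $t$, then $F_t(C_t)-F_{t-1}(C_{t-1})\le x_\ell+z+1$. In every case this difference is at most $n$, by (A.2) and monotonicity. Therefore
$$\mathbb E\big[F_t(C_t)-F_{t-1}(C_{t-1})\big]\le\frac{4c_1^2n}\ell+z+2.$$
Summing over $t$ and using (A.2) and (A.3), we obtain
$$K\,\mathbb EJ\le\frac{K\rho}2\mathbb EA+Kz+T\left(\frac{4c_1^2n}\ell+z+2\right).$$
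Here $\ell=\Omega(M/T)$, $K=O(T)$, and $z=O(T\log^2n)$. Since $\beta<1$, we also have $\log^2n=O(n/M)$. The terms after the first therefore sum to $O(nT^2/M)$, and dividing by $K$ proves the lemma. ∎
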